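\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\ELCR}{\mathsf{ELCR}}
\newcommand{\LK}{\mathcal{L}_K}
\newcommand{\LC}{\mathcal{L}_C}
\newcommand{\HK}{\mathbf{ELCR}_K}
\newcommand{\HC}{\mathbf{ELCR}_C}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\See}{\mathsf{S}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Cons}{\mathit{Cons}}
\newcommand{\A}{\mathcal{A}}

\title{Higher-order and common knowledge in the game of Cops and Robbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
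\maketitle

\begin{abstract}
Li, Ghosh and Liu introduced the logic $\ELCR$ for Cops and Robbers with limited sight. Their axiomatization and decidability results concern two players, unnested knowledge and boundedly many moves. We keep their assumption that a fixed finite set of constants names all vertices, and lift these three restrictions. For any number of players with perfect recall, we give a strongly complete calculus and a decision procedure for a language with nested knowledge, simultaneous moves, and fixed points that each recurse through at most one epistemic operator. Our main result adds common knowledge. For two players who move one at a time on \emph{evasive} graphs, which include all graphs on which a player may pass, this logic is decidable and has a weakly complete calculus. Given enough constants, both logics are \textsc{Tower}-complete. Again given enough constants, the validities with common knowledge are not recursively enumerable for two players on arbitrary graphs, nor for three players on reflexive undirected graphs.

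\medskip
\noindent\textbf{Keywords:} Cops and Robbers, Imperfect information, Common knowledge, Perfect recall, Fixed points, Axiomatization, Decidability
\end{abstract}

\section{Introduction}

In the game of Cops and Robbers, pursuers and evaders move along the edges of a graph \cite{BN}. If they can see only a bounded distance \cite{Clarke}, they have to infer where the others are. Li, Ghosh and Liu \cite{LGL} designed the \emph{Epistemic Logic of Cops and Robbers} ($\ELCR$) for such inferences, and their main results are a Hilbert-style axiomatization and decidability. That logic has two players, its knowledge operators cannot be nested, and each of its formulas looks only a bounded number of moves ahead. Higher-order knowledge and a calculus for simultaneous moves are left there as future work.

There is a known obstacle to lifting these restrictions together. Under perfect recall, common knowledge combined with unbounded time is undecidable in general, even over a given finite system \cite{MS}. We show that the game escapes this obstacle under its usual convention that a player may pass. A small example shows why passing matters.

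\begin{example}\label{ex}
Cop and Robber start together at vertex $0$ of an undirected triangle $\{0,1,2\}$, and they see each other only when they share a vertex. Cop moves to $1$, and then Robber moves to $2$. Denote this play by $(1,2)$.

If passing is forbidden, the only other play without a new sighting is $(2,1)$. Both players can tell the two plays apart, so their positions are common knowledge.

If passing is allowed, Cop cannot tell $(1,2)$ from $(1,0)$, Robber cannot tell $(1,0)$ from $(2,0)$, and Cop cannot tell $(2,0)$ from $(2,1)$. Robber still knows where Cop is. But all four plays without a sighting are now linked, so the absence of a sighting is all that has become common knowledge.
\end{example}

The second behaviour occurs on every \emph{evasive} graph (Definition~\ref{def:evasive}), and it yields a recursion axiom for common knowledge. Our results hold for every sight $k\ge0$. Throughout, a fixed finite set of constants names all vertices, as in \cite{LGL}, and each fixed point recurses through at most one epistemic operator.

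\begin{enumerate}
\item For any number of players, the logic of nested knowledge, individual and simultaneous moves, and fixed points is decidable and has a sound and strongly complete calculus (Theorem~\ref{thm:main}(1), Corollary~\ref{cor:dec}). For two players it extends $\ELCR$ conservatively, and it expresses winning with no bound on the number of rounds.
\item For two players who move one at a time on evasive graphs, the logic with common knowledge added is decidable and has a sound and weakly complete calculus (Theorem~\ref{thm:main}(2), Corollary~\ref{cor:dec}).
\item Given enough constants, neither ``evasive'' nor ``two players'' can be dropped from (2): the validities then cease to be recursively enumerable (Theorem~\ref{thm:undec}). Given enough constants, the logics in (1) and (2) are \textsc{Tower}-complete (Theorem~\ref{thm:tower}).
\end{enumerate}

We also correct one recursion axiom of \cite{LGL} (Remark~\ref{rem:R2}). Our proofs do not rely on the completeness theorems of that paper.

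\medskip
\noindent\emph{Structure of the paper.} Sections~\ref{sec:game} and~\ref{sec:lang} define the game and the logics. Section~\ref{sec:app} relates them to $\ELCR$ and to winning strategies, and Section~\ref{sec:prop} analyses common knowledge. Sections~\ref{sec:static} and~\ref{sec:full} prove completeness and decidability, and Section~\ref{sec:limits} proves the lower bounds. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes. Three constructions are carried out in the appendices.

\section{Game design}\label{sec:game}

Fix a sight $k\in\mathbb N$ and a set $\Var=\{x,y,\dots\}$ of $n\ge2$ players. A \emph{graph} is a finite directed graph in which every vertex has a successor. Distances are measured with the directions of edges ignored. Two vertices are \emph{apart} if their distance exceeds $k$, and otherwise they are \emph{in sight} of each other.

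A \emph{situation} $\sigma$ assigns a vertex to each player. The \emph{view} of a player $z$ in $\sigma$ is the restriction of $\sigma$ to the players in sight of $\sigma(z)$, who include $z$. A \emph{move} of a non-empty group $Z\subseteq\Var$ is a map $m$ from $Z$ to vertices. It is \emph{legal} in $\sigma$ if $m(z)$ is a successor of $\sigma(z)$ for all $z\in Z$. It then sends each $z\in Z$ to $m(z)$ and leaves the others in place. The graph and the identity of the movers are public, and players remember all their views.

\begin{definition}\label{def:evasive}
A graph is \emph{evasive} if, whenever a vertex $a$ is apart from vertices $b$ and $b'$ (possibly equal), some successor of $a$ is apart from both $b$ and $b'$.
\end{definition}

Permission to pass is modelled by a loop at each vertex. Every such reflexive graph is evasive, since $a$ is its own successor. There are loopless examples too: for $k=0$, it suffices that every vertex has at least three successors.

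\section{Logical language and models}\label{sec:lang}

Fix a finite non-empty set $\Cons$ of constants and a countable set of predicate symbols containing a binary symbol $R$. \emph{Terms} are players and constants. \emph{Atoms} have the form $Pt_1\dots t_j$ or $t_1\equiv t_2$. In formulas, a move of $Z$ is written as a map $m:Z\to\Cons$, and $z{:}c$ is the move that sends $z$ to $c$.

\begin{definition}\label{def:lang}
A \emph{pattern} for a non-empty group $G\subseteq\Var$ is a formula generated by
\[
\theta::=X\mid\neg\theta\mid\theta\wedge\theta\mid\lr m\theta\mid C_G\theta\mid\mu X.\theta ,
\]
where $X$ is a propositional variable, and $\mu X.\theta$ requires $X$ to occur only positively in $\theta$. The \emph{sentences} form the least set that contains the atoms and is closed under substituting sentences for all free variables of a pattern, for any group. A sentence is \emph{static} if it contains no moves and no fixed points.

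We write $K_z$ for $C_{\{z\}}$. The language $\LK$ consists of the sentences whose only epistemic operators are the $K_z$. The language $\LC$ consists of the sentences in which every move has a single mover.
\end{definition}

Thus epistemic operators, moves and fixed points may be nested freely, except that one recursion cannot pass through two different epistemic operators. This is a version of the non-mixing condition of Bozianu, Dima and Enea \cite{BDE}. Unlike theirs, our language contains common knowledge, and recursion through it is allowed.

We write $C$ for $C_{\{x,y\}}$, $E\varphi$ for $K_x\varphi\wedge K_y\varphi$, and $\lr{K_z}$ for $\neg K_z\neg$. For a sequence $\beta$ of moves, $\lr\beta$ is the corresponding sequence of operators. The operators of $\ELCR$ are defined by
\[
[Z]\varphi:=\bigwedge_{m:Z\to\Cons}\neg\lr m\neg\varphi,\qquad [z]\varphi:=[\{z\}]\varphi,\qquad K_zt:=\bigvee_{c\in\Cons}K_z\,t\equiv c .
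\]

\begin{definition}
A \emph{model} $M=(\bD,\bI,W,\sigma,\sim)$ consists of:
\begin{itemize}
\item a first-order structure $(\bD,\bI)$ in which every element is named by a constant and $(\bD,\bI(R))$ is a graph;
\item a non-empty set $W$ of worlds, with a situation $\sigma_w$ for each $w\in W$;
\item for each player $z$, an equivalence relation $\sim_z$ on $W$ such that $z$ has the same view in $\sigma_w$ and $\sigma_{w'}$ whenever $w\sim_zw'$.
\end{itemize}
A \emph{history} $h$ is a world followed by a finite, possibly empty, sequence of legal moves. Its final situation is $\sigma_h$. We extend $\sim_z$ to histories of equal length: $hm\sim_zh'm'$ iff $h\sim_zh'$, the moves $m,m'$ have the same movers, and $z$ has the same view in $\sigma_{hm}$ and $\sigma_{h'm'}$. The transitive closure of $\bigcup_{z\in G}\sim_z$ is $\sim_G$, and we write $\sim_C$ for $\sim_{\{x,y\}}$.
\end{definition}

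Formulas are evaluated at histories. Atoms are evaluated in $(\bD,\bI)$ under the assignment $\sigma_h$, and
\begin{align*}
h\models\lr m\varphi&\quad\text{iff}\quad\text{the move named by $m$ is legal in $\sigma_h$ and } hm\models\varphi,\\
h\models C_G\varphi&\quad\text{iff}\quad g\models\varphi\text{ for all }g\sim_Gh .
\end{align*}
The formula $\mu X.\theta$ denotes the least fixed point of the monotone map that $\theta$ induces on sets of histories. A sentence is \emph{valid} on a class of graphs if it holds at all histories of all models over those graphs.

Since all vertices are named, distance at most $i$ is expressed by $\D^i$, where
\[
\D^0tt':=t\equiv t',\qquad \D^{i+1}tt':=\D^itt'\vee\bigvee_{c\in\Cons}\big(\D^itc\wedge(Rct'\vee Rt'c)\big).
\]
Put $\See:=\D^kxy$. Let $\Omega_z$ be the finite set of sentences
\[
\bigwedge_{u\in U}\big(\D^kzu\wedge u\equiv f(u)\big)\wedge\bigwedge_{u\in\Var\setminus U}\neg\D^kzu\qquad(U\subseteq\Var,\ f:U\to\Cons).
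\]
Each of them says that $z$ has one particular view, and every situation satisfies one of them.

\section{Applications to Cops and Robbers}\label{sec:app}

In this section and the next, $n=2$, with Cop $x$ and Robber $y$.

We first recall the semantics of \cite{LGL}. Formulas of $\ELCR$ are built from atoms with Boolean connectives, $[x]$, $[y]$ and unnested knowledge operators. Its simultaneous variant also has $[\Var]$. Its models are those of our models whose worlds are themselves situations. A move of $Z$ from $\sigma$ to $\sigma'$ replaces the model by a new one. If the players are in sight in $\sigma'$, then $\sigma'$ is the only new world. Otherwise the new worlds are the situations, with the players apart, that result by a move of $Z$ from the $\sim_x$-class or the $\sim_y$-class of $\sigma$. Two new worlds are $\sim_z$-related iff they agree on $z$.

\begin{fact}\label{fact:cons}
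On formulas of $\ELCR$ and of its simultaneous variant, the two semantics give the same truth values in models of $\ELCR$. They also have the same satisfiable sets of these formulas.
\end{fact}

\begin{proof}
Put $B_z(h)=\{\sigma_g:g\sim_zh\}$. Say that a pointed model of $\ELCR$ \emph{matches} $h$ if it has the same first-order structure, its point is $\sigma_h$, and the $\sim_z$-class of the point is $B_z(h)$ for $z=x,y$.

We show that a move $m$ of $Z$, from $\sigma=\sigma_h$ to $\sigma'$, preserves matching. If the players are in sight in $\sigma'$, all the classes concerned are $\{\sigma'\}$. Otherwise $B_x(hm)$ consists of the situations $\tau'$, with the players apart and $\tau'(x)=\sigma'(x)$, that result from $B_x(h)$ by a move of $Z$. The new class in $\ELCR$ is defined in the same way from $B_x(h)\cup B_y(h)$. But if such a $\tau'$ results from some $\tau\in B_y(h)$, it also results from $\sigma\in B_x(h)$, because $\tau(y)=\sigma(y)$ and $\tau'(x)=\sigma'(x)$. So the two classes coincide. The case of $y$ is symmetric.

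The truth of a knowledge-free formula depends only on the structure and the situation. By induction, matching points therefore satisfy the same formulas. Each pointed model of $\ELCR$ matches itself. Each history $h$ is matched by the model on $B_x(h)\cup B_y(h)$ in which the $\sim_z$-classes other than $B_z(h)$ are singletons.
\end{proof}

In \cite{LGL}, Cop moves first in each round, and she wins if $K_xy$ holds within a given number of rounds. The bound can now be removed. Following the usual fixed-point description of winning under imperfect information (see \cite{BDE}), let
\[
\mathsf{Win}:=\mu X.\Big(K_xy\vee\bigvee_{c\in\Cons}K_x\lr{x{:}c}\big(K_xy\vee[y]X\big)\Big).
\]

\begin{fact}
$h\models\mathsf{Win}$ iff Cop has a strategy, depending only on the current $\sim_x$-class, under which every play from every $g\sim_xh$ reaches $K_xy$.
\end{fact}

\begin{proof}
Every approximant of the fixed point is a union of $\sim_x$-classes. At a class satisfying $\mathsf{Win}\wedge\neg K_xy$, let Cop choose a $c$ that witnesses membership in the earliest possible approximant. The index of that approximant then decreases in each round until $K_xy$ holds.

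Conversely, suppose a class falsifies $\mathsf{Win}$. Then it falsifies $K_xy$. Whatever Cop chooses, there is a member of the class at which $K_xy$ fails after her move and some reply of Robber falsifies $\mathsf{Win}$ again. Iterating gives an infinite sequence of classes that falsify $K_xy$, each consisting of extensions of members of the previous one. By K\"onig's lemma, applied to sequences of situations, a single play passes through all of them.
\end{proof}

\section{Some properties of common knowledge}\label{sec:prop}

Each player's view determines whether $\See$ holds. Hence the truth value of $\See$ is constant on every $\sim_C$-class. Where $\See$ holds, each view is the whole situation, so all members of the class have the same situation. The next lemma describes the remaining classes, and it is the key to the main result.

\begin{lemma}\label{lem:key}
Suppose the graph is evasive, $m$ is a move of a single player $z$, and $hm\models\neg\See$. Then the $\sim_C$-class of $hm$ is
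\[
\{gm' : g\sim_Ch,\ m'\text{ is a legal move of }z,\ gm'\models\neg\See\}.
\]
\end{lemma}

\begin{proof}
The class is included in this set, by the definition of $\sim_x,\sim_y$ on histories and the constancy of $\See$. For the converse, we may assume $z=x$. Call $gm'$ a \emph{hidden extension} of $g$ if $m'$ is a legal move of $x$ and $gm'\models\neg\See$. We make two observations about histories $g,g'$ in the $\sim_C$-class of $h$.

(1) \emph{If $g\sim_yg'$, then every hidden extension of $g$ is $\sim_y$-related to every hidden extension of $g'$.} In both extensions Robber sees only his own position, and that position is the same. Taking $g=g'$, the hidden extensions of one history are related to each other.

(2) \emph{If $g\sim_xg'$, then some hidden extension of $g$ is $\sim_x$-related to some hidden extension of $g'$.} It suffices to find one move that gives hidden extensions of both. If $h\models\See$, then $\sigma_g=\sigma_{g'}=\sigma_h$, and $m$ is such a move. Otherwise $\sigma_g(x)=\sigma_{g'}(x)$ is apart from $\sigma_g(y)$ and $\sigma_{g'}(y)$, and evasiveness supplies the move. Taking $g=g'$, every member of the class has a hidden extension.

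Now take a chain of $\sim_x$- and $\sim_y$-steps from $h$ to $g$. By (1) and (2), all hidden extensions of any two consecutive members are $\sim_C$-related. So every hidden extension of $g$ is $\sim_C$-related to $hm$.
\end{proof}

\begin{fact}\label{fact:M5}
A graph is evasive iff it validates $\neg\See\to\neg[x]\See$ together with all sentences
\[
\lr mC\varphi\leftrightarrow\lr m(\See\wedge\varphi)\vee\big(\lr m\neg\See\wedge C[z](\neg\See\to\varphi)\big),\tag{M5}
\]
where $m$ is a move of a single player $z$ and $\varphi$ is static.
\end{fact}

\begin{proof}
Let the graph be evasive. The first sentence is the case $b=b'$ of the definition. For (M5), both sides are false at $h$ if $m$ is illegal. If $hm\models\neg\See$, apply Lemma~\ref{lem:key}. If $hm\models\See$, all members of its $\sim_C$-class have the same situation. By induction they satisfy the same static sentences, so $C\varphi$ and $\varphi$ agree at $hm$.

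Conversely, suppose that the first sentence is valid but $a,b,b'$ violate evasiveness. Then $a$ has a successor $c$ apart from $b$ and a successor apart from $b'$, but none apart from both. In particular $b\ne b'$. Take the two worlds $(a,b)$ and $(a,b')$, related by $\sim_x$ only. At the first of them, $\lr{x{:}c}C\,y\equiv b$ holds, while $\lr{x{:}c}\See$ and $C[x](\neg\See\to y\equiv b)$ fail. So (M5) is not valid.
\end{proof}

\section{Axiomatization of the static fragments}\label{sec:static}

Table~\ref{tab} presents two calculi. The calculus $\HK$ consists of parts I--IV over $\LK$. It is intended for any $n$ and all graphs. The calculus $\HC$ consists of parts I--V over $\LC$. It is intended for $n=2$ and evasive graphs. In this section and the next we treat both at once, and semantic notions refer to the intended class.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
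\begin{tabular}{|lp{0.78\textwidth}|}
\hline
\multicolumn{2}{|l|}{\textbf{I: Knowledge}}\\\hline
& Tautologies, modus ponens, and the $\mathsf{S5}$ axioms and necessitation for each $K_z$\\\hline
\multicolumn{2}{|l|}{\textbf{II: The game}}\\\hline
(Eq)& $t\equiv t$, and $t\equiv t'\wedge\alpha\to\alpha'$, where $\alpha$ is an atom and $\alpha'$ results from it by replacing one occurrence of $t$ by $t'$\\
(Ser)& $\bigvee_{d\in\Cons}Rcd$, for $c\in\Cons$\\
(Name)& $\bigvee_{c\in\Cons}z\equiv c$\\
(Rigid)& $\gamma\to K_z\gamma$, for literals $\gamma$ whose terms are constants\\
(View)& $\omega\to K_z\omega$, for $\omega\in\Omega_z$\\\hline
\multicolumn{2}{|l|}{\textbf{III: Moves}}\\\hline
(M1)& $\lr m\alpha\leftrightarrow \mathit{pre}_m\wedge\alpha[m]$, for atoms $\alpha$\\
(M2)& $\lr m\neg\varphi\leftrightarrow \mathit{pre}_m\wedge\neg\lr m\varphi$\\
(M3)& $\lr m(\varphi\wedge\psi)\leftrightarrow\lr m\varphi\wedge\lr m\psi$\\
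(M4)& $\lr mK_z\varphi\leftrightarrow\bigvee_{\omega\in\Omega_z}\big(\lr m\omega\wedge K_z[Z](\omega\to\varphi)\big)$, for any player $z$\\\hline
\multicolumn{2}{|l|}{\textbf{IV: Fixed points}}\\\hline
(Fix)& $\theta(\mu X.\theta)\to\mu X.\theta$\\
(Ind)& From $\theta(\varphi)\to\varphi$ infer $(\mu X.\theta)\to\varphi$\\
(Mon)& From $\varphi\to\psi$ infer $\theta(\varphi)\to\theta(\psi)$\\\hline
\multicolumn{2}{|l|}{\textbf{V: Common knowledge}}\\\hline
(C1)& $C\varphi\to E(\varphi\wedge C\varphi)$\\
(C2)& From $\varphi\to E(\psi\wedge\varphi)$ infer $\varphi\to C\psi$\\
(Ev)& $\neg\D^kab\wedge\neg\D^kab'\to\bigvee_{c\in\Cons}(Rac\wedge\neg\D^kcb\wedge\neg\D^kcb')$, for $a,b,b'\in\Cons$\\
(M5)& As in Fact~\ref{fact:M5}\\\hline
\end{tabular}
\caption{The calculi. In part III, $m$ is a move of $Z$, $\mathit{pre}_m$ is $\bigwedge_{u\in Z}R\,u\,m(u)$, and $\alpha[m]$ replaces each $u\in Z$ in $\alpha$ by $m(u)$. In part IV, $\theta(X)$ is a pattern positive in $X$, with sentences substituted for its other free variables.}\label{tab}
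\end{table}

\begin{fact}\label{fact:sound}
Both calculi are sound.
\end{fact}

\begin{proof}
Parts I and IV and the principles (C1) and (C2) hold for any equivalence relations and monotone maps. Part II, (Ev) and (M1)--(M3) restate the definitions, and (M5) is Fact~\ref{fact:M5}. For (M4), both sides fail if $m$ is illegal. Otherwise $hm$ satisfies some $\omega\in\Omega_z$. For each such $\omega$, the $\sim_z$-class of $hm$ consists exactly of the histories $gm'\models\omega$ with $g\sim_zh$ and $m'$ a move of $Z$.
\end{proof}

We use two standard results \cite{HM92}. Part I with (C1) and (C2) is complete for propositional $\mathsf{S5}$ with common knowledge. Satisfiability in that logic, for any fixed number of agents, is decidable in exponential time.

\begin{lemma}\label{lem:convert}
Consider the atoms over a set of predicate symbols containing $R$, and treat them as proposition letters. Let $N$ be a connected $\mathsf{S5}$ Kripke model in which the instances of part II over these atoms hold everywhere. Then some model has the same worlds, relations and truth values of these atoms as $N$. Its graph is evasive if $N$ also satisfies \textup{(Ev)}.
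\end{lemma}

\begin{proof}
By (Rigid) and connectedness, an atom whose terms are constants has the same value at all worlds. By (Eq), $\equiv$ is a congruence on $\Cons$. Let $(\bD,\bI)$ be the quotient structure, with any remaining predicates interpreted arbitrarily. Let $\sigma_w(z)$ be the class of any $c$ with $z\equiv c$ true at $w$. This class exists and is unique by (Name) and (Eq), and (Eq) shows that all atoms keep their values. Now (Ser), (View) and (Ev) express the required conditions.
\end{proof}

\begin{theorem}\label{thm:static}
Every $\HK$-consistent set of static sentences is satisfiable, and so is every $\HC$-consistent static sentence. In both cases, satisfiability of a static sentence is decidable in elementary time.
\end{theorem}

\begin{proof}
For $\HK$, form the usual canonical $\mathsf{S5}$ model from the maximal consistent sets of static sentences. Part II holds at all its worlds. Apply Lemma~\ref{lem:convert} to the connected component of a maximal consistent extension of the given set.

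For a single static sentence $\varphi$, let $\xi$ be the conjunction of the finitely many instances of part II over $R$, $\equiv$ and the predicates in $\varphi$. For $\HC$, include (Ev) in $\xi$. By Lemma~\ref{lem:convert} and Fact~\ref{fact:sound}, $\varphi$ is satisfiable iff $\varphi\wedge C_{\Var}\xi$ is satisfiable as a propositional modal formula. This gives the decision procedure. In $\HC$, necessitation and (C2) yield $\vdash C\xi$. So if $\varphi$ is consistent, then $\varphi\wedge C\xi$ is consistent in the propositional calculus, and hence satisfiable.
\end{proof}

\section{Axiomatization of the full logics}\label{sec:full}

We now eliminate moves and fixed points. The point of (M4) and (M5) is that they push a move through an epistemic operator without introducing any other epistemic operator. This confines the approximants of a fixed point to a finite Boolean algebra.

\begin{definition}
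An \emph{algebra} is a set $\A$ of sentences such that:
\begin{itemize}
\item $\A$ contains all atoms $Rtt'$ and $t\equiv t'$;
\item $\A$ is closed under provable equivalence, Boolean connectives and the operators $\lr m$ of the language;
\item $\A$ has finitely many classes under provable equivalence, each containing a static sentence.
\end{itemize}
\end{definition}

By (Mon), provable equivalents may be replaced under moves and epistemic operators. So by (M1)--(M3), for any finite set of predicates containing $R$, the sentences provably equivalent to Boolean combinations of atoms over that set form an algebra. Every algebra contains $\See$, each $\mathit{pre}_m$ and each member of each $\Omega_z$.

\begin{lemma}\label{lem:extend}
For every algebra $\A$ and every epistemic operator $O$ of the language, there is an algebra $\A^O\supseteq\A$ closed under $O$.
\end{lemma}

\begin{proof}
Let $\A^O$ consist of the sentences provably equivalent to Boolean combinations of the sentences $\varphi$ and $O\varphi$, for static $\varphi\in\A$. It has finitely many classes, each with a static member.

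By (M2) and (M3), closure under $\lr m$ need only be checked on these generators. We have $\lr m\varphi\in\A$. The right side of (M4) or (M5) expresses $\lr mO\varphi$ as a Boolean combination of members of $\A$ and sentences $O\psi$ with $\psi\in\A$.

For closure under $O$, write a member of $\A^O$ as a conjunction of static sentences $\varphi_i\vee\chi_i$, where $\varphi_i\in\A$ and $\chi_i$ is a Boolean combination of generators of the form $O\psi$. The operator $O$ quantifies over a class of an equivalence relation, and $\chi_i$ is constant on that class. Therefore
\[
O\bigwedge_i(\varphi_i\vee\chi_i)\leftrightarrow\bigwedge_i(O\varphi_i\vee\chi_i)
\]
is valid. It is provable by Theorem~\ref{thm:static}.
\end{proof}

\begin{lemma}\label{lem:fix}
Let $\A$ be an algebra closed under $O$, and let $\theta$ be a pattern with no epistemic operator other than $O$. Substituting members of $\A$ for the free variables of $\theta$ gives a member of $\A$.
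\end{lemma}

\begin{proof}
We use induction on $\theta$. Only the case of a fixed point needs an argument. After the substitution, write the sentence as $\mu X.\eta(X)$. Put $\chi_0=\bot$ and $\chi_{i+1}=\eta(\chi_i)$. All $\chi_i$ belong to $\A$ by the induction hypothesis. Induction on $i$, using (Mon) and (Fix), gives
\[
\vdash\chi_i\to\chi_{i+1}\qquad\text{and}\qquad\vdash\chi_i\to\mu X.\eta .
\]
Since $\A$ has finitely many classes, $\vdash\chi_{i+1}\to\chi_i$ for some $i$. Then (Ind) gives $\vdash(\mu X.\eta)\to\chi_i$. So $\mu X.\eta$ is provably equivalent to $\chi_i\in\A$.
\end{proof}

\begin{theorem}\label{thm:main}
In both calculi, every sentence is provably equivalent to a static one. Moreover, for every sight $k$:
\begin{enumerate}
\item For every $n\ge2$, the calculus $\HK$ is sound and strongly complete for $\LK$ on all graphs.
\item For $n=2$, the calculus $\HC$ is sound and weakly complete for $\LC$ on evasive graphs. Adding the axioms $Rcc$ gives such a calculus for reflexive graphs.
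\end{enumerate}
\end{theorem}

\begin{proof}
We show that every algebra containing the atoms of a sentence $\varphi$ extends to an algebra containing $\varphi$. This is trivial for atoms. Let $\varphi=\theta(\psi_1,\dots,\psi_j)$, where $\theta$ is a pattern whose epistemic operator, if it has one, is $O$. By induction, extend the algebra successively until it contains $\psi_1,\dots,\psi_j$. Then apply Lemma~\ref{lem:extend} and Lemma~\ref{lem:fix}. As every member of an algebra has a static equivalent, the first assertion follows.

Given a consistent set in case (1), or a consistent sentence in case (2), replace each sentence by its static equivalent. The result is consistent, so it is satisfiable by Theorem~\ref{thm:static}. By Fact~\ref{fact:sound}, the original is satisfied at the same point. Finally, $\varphi$ is valid on reflexive graphs iff $\big(\bigwedge_{c}Rcc\big)\to\varphi$ is valid on evasive graphs.
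\end{proof}

\begin{corollary}\label{cor:dec}
Validity is decidable for $\LK$ on all graphs, and for $\LC$ with $n=2$ on evasive or reflexive graphs. For fixed $k$, $n$ and $\Cons$, the time needed for $\varphi$ is bounded by a tower of exponentials of height $O(|\varphi|)$.
\end{corollary}

\begin{proof}
Represent an algebra by a list of static representatives and tables for its operations. From these data for $\A$, the proof of Lemma~\ref{lem:extend} computes the data for $\A^O$, with static equivalences tested by Theorem~\ref{thm:static}. The time for this step is bounded by a fixed elementary function. A pattern is evaluated in the tables by iteration, as in Lemma~\ref{lem:fix}, again in elementary time. At most $|\varphi|$ extensions are needed. It remains to test the static equivalent for validity.
\end{proof}

Completeness in Theorem~\ref{thm:main}(2) cannot be made strong if there are at least three constants. Take three isolated looped vertices $a,b,b'$. Link a long chain of worlds alternately by $\sim_x$ and $\sim_y$, ending with $\sim_x$. Give the last world the situation $(a,b')$ and all others $(a,b)$. Such chains satisfy every finite part of the unsatisfiable set $\{E^i\,y\equiv b:i\in\mathbb N\}\cup\{\neg C\,y\equiv b\}$.

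\begin{remark}\label{rem:R2}
The calculus in the arXiv version of \cite{LGL} contains the axiom (R2), $[z]\neg\varphi\leftrightarrow\neg[z]\varphi$, which is not valid. If $z$ has two successors, one of them named $c$, then $[z]\,z\equiv c$ and $[z]\neg\,z\equiv c$ are both false. Naming the destination of a move, as in (M2), avoids the problem. By Fact~\ref{fact:cons} and Theorem~\ref{thm:main}(1), $\HK$ derives exactly the valid consequences between formulas of $\ELCR$, and likewise for its simultaneous variant. The decidability statement of \cite{LGL} remains true.
\end{remark}

\section{Limits of axiomatization and decidability}\label{sec:limits}

In the constructions below a player may move several times in a row, as the language of $\ELCR$ also permits. Players who are not mentioned stay on an isolated looped vertex and get no turns.

\subsection{Arbitrary graphs, or a third player}

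Let $H=(\Gamma,\to,s)$ consist of a finite set of letters, a binary relation on it and an initial letter. An \emph{$H$-word} is a sequence $v_0\to v_1\to\dots\to v_r$ with $v_0=s$. Write $v\approx v'$ if $v'$ is reached from $v$ through $H$-words by changing one letter at a time. The next lemma adapts a construction of Wrochna \cite{Wro}.

\begin{lemma}\label{lem:words}
Let $\mathsf{Halt}$ be the halting set of a deterministic Turing machine. There are $H$, a set $F\subseteq\Gamma$, letters $b,e,e'$ and a computable map $u\mapsto\pi_u$ such that all $\pi_ub^jee'$ $(j\ge0)$ are $H$-words and the following holds. If $u\in\mathsf{Halt}$, then $\pi_ub^jee'$ is $\approx$-related to a word ending in $F$ for all large $j$. Otherwise this holds for no $j$.
\end{lemma}

\begin{proof}See Appendix~\ref{app:words}.\end{proof}

\begin{definition}\label{def:real}
A one-world model \emph{realizes} $H$ if each $H$-word $v=v_0\dots v_r$, with $r$ a positive multiple of $10$, has a history $h(v)$ of single-player moves such that:
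\begin{itemize}
\item[(a)] The $\sim_x$-class of $h(v)$ consists of the $h(v')$ with $v'$ of the same length and equal to $v$ at all even places. The same holds for $\sim_y$ and odd places.
\item[(b)] The final situation of $h(v)$ determines $v_r$.
\item[(c)] The moves of $h(v)$ form blocks $\beta_1\dots\beta_r\beta$. The block $\beta_1$ depends only on $v_1$, and $\beta$ only on $v_r$. For $t\ge2$, the block $\beta_t$ depends only on $t\bmod10$ and $v_{t-2},v_{t-1},v_t$.
\end{itemize}
\end{definition}

For two players we prove a little more, for use in Theorem~\ref{thm:tower}. Suppose the letters are positive integers, and let $J$ be a non-empty set of differences of letters. Call an $H$-word \emph{$J$-admissible} if $v_t-v_{t-2}\in J$ for $1\le t\le r$, where $v_{-1}:=s$.

\begin{lemma}\label{lem:tracks}
For all $k$, $H$ and $J$, there is a one-world model with the following property. Each $J$-admissible word $v_0\dots v_r$ has a history $h(v)$, made of single-player moves of $x$ and $y$ in blocks $\beta_1\dots\beta_r$, such that:
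\begin{itemize}
\item condition \textup{(a)} holds, with $v'$ ranging over $J$-admissible words;
\item $\beta_t$ depends only on the parity of $t$ and on $v_{t-2},v_{t-1},v_t$;
\item for even $r$, the final positions of $x$ and $y$ are fixed injective functions of $v_r$ and of $v_{r-1}$, respectively.
\end{itemize}
In particular, taking $J$ to be the set of all differences, every $H$ is realized with two players.
\end{lemma}

\begin{proof}See Appendix~\ref{app:tracks}.\end{proof}

\begin{lemma}\label{lem:three}
For every $k$, every $H$ is realized with three players on a reflexive undirected graph.
\end{lemma}

\begin{proof}See Appendix~\ref{app:three}.\end{proof}

For a one-world model $N$, let $\delta_N$ be the conjunction of all true literals built from $R$ and $\equiv$. As all vertices are named, $\delta_N$ fixes the graph and the situation up to isomorphism. If histories $g,g'$ of equal length in some model satisfy $\delta_N$, then for all legal sequences of moves $\beta,\beta'$,
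\[
g\beta\sim_zg'\beta'\quad\text{iff}\quad g\sim_zg'\text{ and }\beta\sim_z\beta'\text{ in }N.\tag{$*$}
\]

\begin{theorem}\label{thm:undec}
For every $k$ and every sufficiently large finite $\Cons$, the valid sentences of $\LC$ are not recursively enumerable in either of the following cases:
\begin{enumerate}
\item $n=2$, on all graphs;
\item $n\ge3$, on any class containing the reflexive undirected graphs.
\end{enumerate}
So in these cases there is neither a decision procedure nor an effective sound and complete calculus.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:words} to a machine with undecidable halting set. Realize $H$ by a model $N$, using Lemma~\ref{lem:tracks} or Lemma~\ref{lem:three}. We require $\Cons$ to be large enough to name its vertices.

Two $H$-words that agree at all even places, or at all odd places, are $\approx$-related, since the differing letters are non-adjacent and can be changed one by one. Conversely, changing one letter preserves all even places or all odd places. By (a), the $\sim_C$-class of $h(v)$ is therefore $\{h(v'):v'\approx v\}$. By (b), some Boolean combination $\lambda$ of atoms $z\equiv c$ holds at $h(v)$ exactly when $v$ ends in $F$.

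Given $u$, choose $j_0\ge2$ so that the last index of $\pi_ub^{j_0}ee'$ is a multiple of $10$. By (c), we can compute sequences of moves $\gamma_1,\gamma_2,\gamma_3$ such that $h(\pi_ub^{j_0+10i}ee')$ has the moves $\gamma_1\gamma_2^i\gamma_3$ for every $i\ge0$. Then
\[
\chi_u:=\lr{\gamma_1}\,\mu X.\big(\lr{\gamma_3}\neg C\neg\lambda\vee\lr{\gamma_2}X\big)
\]
holds at the world of $N$ iff $u\in\mathsf{Halt}$.

Suppose that $g\models C\delta_N$ in any model. By $(*)$, the same situations occur in the $\sim_C$-class of $g\beta$ as in the $\sim_C$-class of $\beta$ in $N$. So $\chi_u$ has the same value at $g$ as in $N$. Hence $\neg(C\delta_N\wedge\chi_u)$ is valid iff $u\notin\mathsf{Halt}$.
\end{proof}

\subsection{The complexity of the decidable cases}

The class \textsc{Tower} consists of the problems decidable in time bounded by a tower of exponentials of elementary height. Equivalence of star-free expressions over two letters is complete for it under elementary reductions \cite[Section 3.1]{Sch}. These expressions translate efficiently into first-order logic with three variables \cite{Sto}. Hence satisfiability of three-variable sentences over non-empty finite binary words, with order, is \textsc{Tower}-hard.

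\begin{theorem}\label{thm:tower}
For every $k$ and every sufficiently large finite $\Cons$, validity is \textsc{Tower}-complete for $\LK$ with any fixed $n\ge2$ on all graphs, and for $\LC$ with $n=2$ on evasive graphs.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:dec}. For the lower bound, let the three variables be $p_1,p_2,p_3$. A word $w$ over $\{0,1\}^4$, with tracks $0,1,2,3$, is \emph{well formed} if each of the tracks $1,2,3$ contains exactly one $1$. It then codes a binary word with values for the variables. Fix a deterministic finite automaton whose state after $w$ determines whether $w$ is well formed and, if so, which atomic formulas it satisfies.

For $w=w_1\dots w_r$ with $r\ge1$ and a \emph{mode} $i\in\{1,2,3\}$, define a word $v(w,i)$ with a fresh initial letter $s$ and
\begin{align*}
v_{2t-1}&=(i,\ w_t\text{ without track }i,\ t\bmod2),\\
v_{2t}&=(w_t,\ \text{the state after }w_1\dots w_t,\ t\bmod2).
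\end{align*}
Let $s$ and each letter of the second kind point to every letter of the first kind. Let a letter of the first kind, with mode $i$, point to the letters of the second kind that agree with it outside track $i$. The remaining constraints on $v(w,i)$ relate $v_{t-2}$ to $v_t$: the start is correct, the mode is constant, the automaton is followed, and the parity alternates. They form an irreflexive relation $\Rightarrow$. Number the letters by distinct powers of $2$, and put $J=\{d-c:c\Rightarrow d\}$. A non-zero difference of two powers of $2$ determines both of them. So the $J$-admissible words with positive even last index are exactly the $v(w,i)$.

Take the model of Lemma~\ref{lem:tracks}. Give each vertex three new successors of its own, called \emph{traps}, whose only outgoing edges are loops. Call the result $N$. Distances between old vertices do not change. The graph is evasive: a trap can use its loop, and an old vertex $a$ can use one of its traps different from $b$ and $b'$. A history that ends with no player in a trap is a history of the original model.

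The position of $y$ gives a Boolean test $\mathit{mode}_i$. The position of $x$ gives a Boolean test $\mathit{wf}$ for well-formedness, and a test $\alpha^*$ for each atomic formula $\alpha$. Choose each test to be false when its player is in a trap. Extend ${}^*$ through the Boolean connectives, and put
\[
(\exists p_i\,\psi)^*:=\lr{K_x}\big(\mathit{mode}_i\wedge\lr{K_y}(\mathit{wf}\wedge\psi^*)\big).
\]
By condition (a), the first operator keeps $w$ and selects mode $i$. The second then changes track $i$ arbitrarily and keeps the other tracks. By induction, for well-formed $w$ and any mode $j$, we have $h(v(w,j))\models\psi^*$ iff $w\models\psi$.

For even $t$, only finitely many double blocks $\gamma=\beta_{t+1}\beta_{t+2}$ occur. The situation determines $v_{t-1}$ and $v_t$, so there is a Boolean test $\kappa_\gamma$ for whether $\gamma$ continues the current word admissibly. For a first-order sentence $\psi$, the sentence
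\[
\chi:=\mu X.\Big((\mathit{wf}\wedge\psi^*)\vee\bigvee_\gamma(\kappa_\gamma\wedge\lr\gamma X)\Big)
\]
thus holds at the world of $N$ iff $\psi$ is satisfiable.

Let $d$ be the modal depth of $\psi^*$. If $g\models E^d\delta_N$ in any model, then $(*)$ and induction on modal depth show that $\mathit{wf}\wedge\psi^*$ has the same value at $g\beta$ as at $\beta$ in $N$. So $E^d\delta_N\wedge\chi$ is satisfiable iff $\psi$ is, and in that case it holds in the evasive model $N$. This sentence belongs to $\LK\cap\LC$ and is computable in exponential time. Since \textsc{Tower} is closed under complement, both claims follow.
\end{proof}

\section{Related approaches}\label{sec:related}

\subsection{Logics for graph games}

The study of graph games through matching modal logics is surveyed by van Benthem and Liu \cite{BL}. The perfect-information logic of Hide and Seek, which has no bound on its graphs, is undecidable \cite{LHS}. The work closest to ours is \cite{LGL}, from which we take the use of players as variables, the notion of $k$-sight, the distance formulas and the basic axioms about the game. Li and Ghosh \cite{LG} have since compared history-based and positional strategies, to determine which levels of knowledge matter for playing. Our question is which statements about higher-order knowledge are valid.

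The axioms (M1)--(M4) follow the recursion method of dynamic-epistemic logic with factual change \cite{BMS,BEK}. There, a recursion axiom for common knowledge generally needs a richer static language \cite{BEK}. Fact~\ref{fact:M5} shows that for two players on evasive graphs ordinary common knowledge suffices, and this keeps our algebras finite. The principles (Fix) and (Ind) are Kozen's \cite{Koz}.

\subsection{Knowledge and time}

Under perfect recall, knowledge of bounded depth in a finite system has a finite-state description \cite{Mey}. Model checking knowledge and time is decidable but non-elementary without common knowledge, and undecidable with it \cite{MS,BMM}. Decidability extends to non-mixing fixed points \cite{BDE}, where star-free expressions also provide the lower bound. The decidability of $\LK$ rests on the same finite-state idea. What we add for that language is a strongly complete calculus over arbitrary initial models, and a lower bound within the game.

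These decidability results do not cover Theorem~\ref{thm:main}(2). Known ways of controlling unbounded nesting of knowledge include broadcast environments \cite{EGM} and recurring common knowledge of the state \cite{BM}. In our game both players move privately, and their positions may never become common knowledge. The chain argument of Lemma~\ref{lem:key} is in the spirit of the analysis of coordinated attack \cite{HM90}. We know of no earlier complete calculus for common knowledge and fixed points in this game.

The general lower bounds do not transfer directly either, since in the game one edge relation determines both what players can do and what they can see. Lemma~\ref{lem:words} uses Post's argument for symmetric rewriting \cite{Post}, and Wrochna's splitting of rules and encoding by $H$-words \cite{Wro}. The new steps are the realizations in Lemmas~\ref{lem:tracks} and~\ref{lem:three}.

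\section{Conclusion and future work}\label{sec:concl}

\noindent\emph{Summary.} On finite graphs with named vertices, completeness and decidability extend from the language of $\ELCR$ to any number of players, nested knowledge, simultaneous moves and non-mixing fixed points. Common knowledge can be added for two players who move one at a time on evasive graphs. Given enough constants, no effective complete calculus for it exists on arbitrary graphs or with a third player.

\medskip
\noindent\emph{Future work.} We have not determined the exact complexity of the two-player logic on reflexive graphs alone. We have also not treated distributed knowledge, or common knowledge under simultaneous moves on evasive graphs. Finally, evasiveness is sufficient for decidability, but we do not claim that it is necessary. It would be interesting to characterize the individual graphs on which $\LC$ is decidable.

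\appendix

\section{Proof of Lemma~\ref{lem:words}}\label{app:words}

\emph{Rewriting.} We may assume that the tape is infinite to the right, and that the head moves at each step and never leaves the tape. Instead of halting, let the machine enter a state $q_*$ in which it moves right forever. A \emph{configuration} is a string ${\triangleright}{\triangleright}\alpha\#$ or ${\triangleright}{\triangleright}\alpha\#'$, where $\alpha$ consists of tape symbols, exactly one of which carries a state. Take the rules
\[
(q,a)c\to a'(q',c),\qquad c(q,a)\to(q',c)a',\qquad(q_*,a)\#\to(q_*,a)\#' .
\]
The first two kinds correspond to right and left transitions, with $c$ any tape symbol.

The rules and their inverses preserve configurations, and a configuration has at most one successor. So two configurations are connected by rules used in both directions iff they have a common descendant. No forward rule removes $\#'$. Let $\kappa_{u,j}$ be the initial configuration on $u$, padded with $j+1$ further blanks $\square$ and ending in $\#$. It is connected to a configuration ending in $\#'$ iff its forward run reaches one. This happens for all large $j$ if $u\in\mathsf{Halt}$, and for no $j$ otherwise.

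\emph{Changing one symbol at a time.} Replace each rule $\rho:a_1a_2\to c_1c_2$ by the four \emph{small rules}
\[
a_1a_2\leftrightarrow\rho_1a_2\leftrightarrow\rho_1\rho_2\leftrightarrow c_1\rho_2\leftrightarrow c_1c_2 ,
\]
where $\rho_1,\rho_2$ are new symbols. Decode $\rho_1$ as $a_1$. Decode $\rho_2$ as $a_2$ if it directly follows $\rho_1$, and as $c_2$ otherwise. The third small rule changes the decoded string by $\rho$ or its inverse, and the other three leave it unchanged. Let $T$ be the set of strings connected to $\kappa_{u,j}$ by small rules. Then $T$ contains a string ending in $\#'$ iff $\kappa_{u,j}$ is connected to such a configuration by the original rules.

Call $\#$, $\#'$ and the symbols $\rho_2$ for rules of the third kind \emph{markers}. A small rule changes a marker only into a marker, so every string in $T$ ends in one. No side of a small rule begins with a marker.

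\emph{The letters.} A letter is either a singleton $\{a_1a_2\}$, or the set of the two sides of a small rule. In both cases it is a product $X\times Y$. Put $X\times Y\to X'\times Y'$ iff $Y\cap X'\ne\emptyset$. Let $s=\{{\triangleright}{\triangleright}\}$, and let $F$ consist of the letters with $X=\{\#'\}$. To a string $a=a_0\dots a_r$ in $T$ assign the $H$-word
\[
V(a)=\{a_0a_1\}\dots\{a_{r-1}a_r\}\{a_r\#\}.
\]
Then $V(\kappa_{u,j})$ has the form $\pi_ub^jee'$, with $b=\{\square\square\}$, $e=\{\square\#\}$ and $e'=\{\#\#\}$.

An application of a small rule to $a_ia_{i+1}$ has $2\le i<r$, and three changes of letters simulate it. First enlarge the letter at place $i$ to the two sides of the rule. Next update the neighbouring letter that contains the changed symbol. Then shrink the letter at place $i$ to the new singleton. So if $T$ contains a string ending in $\#'$, then $V(\kappa_{u,j})$ is $\approx$-related to a word ending in $F$.

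For the converse, say that a word with letters $v_i=X_i\times Y_i$ \emph{spells} $a_0\dots a_r$ if $a_0\in X_0$ and $a_i\in Y_{i-1}\cap X_i$ for $1\le i\le r$. Suppose that $v$ spells $a\in T$, and that $v'$ is an $H$-word obtained by replacing $v_i$ by $X'\times Y'$, where $i\ge1$.
\begin{itemize}
\item Replace $a_i$ by a member of $Y_{i-1}\cap X'$. The old and new pairs at places $i-1,i$ both lie in $v_{i-1}$, so this change is trivial or is a small rule.
\item If $i<r$, replace $a_{i+1}$ by a member of $Y'\cap X_{i+1}$. For $i+1<r$, this is trivial or is the small rule $v_{i+1}$. For $i+1=r$ it is trivial, because $X_r$ contains a marker and so $v_r$ is a singleton.
\end{itemize}
Thus $v'$ also spells a member of $T$. Hence every word $\approx$-related to $V(\kappa_{u,j})$ spells a member of $T$. If the word ends in $F$, that string ends in $\#'$. \qed

\section{Proof of Lemma~\ref{lem:tracks}}\label{app:tracks}

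Each player runs round a track and stores a number as a displacement along it. Let $\ell=\max\Gamma$, $\Delta=2k+2$ and $B=(4\ell+1)\Delta$. The graph is a cyclic sequence of gadgets, crossed by a directed $x$-track and a directed $y$-track. On each track, consecutive gadgets meet at a \emph{mark}. A player \emph{holds} the integer $p$ at a mark when standing $p\Delta$ steps past it, or before it if $p<0$. We shall always have $|p|\le2\ell$, so $|p\Delta|<B/2$. Within $B$ steps of a mark, each track is an unbranched path disjoint from the other track. Each gadget comes with a fixed schedule of turns.

\emph{Choice gadget for $z$.} The track of $z$ consists of a path of length $B$, then parallel paths of lengths $B-d\Delta$ for $d\in J$, then another path of length $B$. The other track is a disjoint path of length $3B$. First $x$ and then $y$ takes $3B$ steps. If $z$ held $p$ and takes the branch for $d$, then $z$ holds $p+d$ at the next mark. The other player's number is unchanged.

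\emph{Test gadget for $(p_0,q_0)$, where $|p_0|,|q_0|\le2\ell$.} Each track is a path with coordinates from $-2B$ to $4B$. The two paths share only their vertex with coordinate $0$, the \emph{crossing}. If $x$ holds $p$ and $y$ holds $q$, the schedule has the following effect.
\begin{center}
\begin{tabular}{ccll}
Phase&Mover&Number of steps&Coordinate reached\\\hline
1&$x$&$2B-p_0\Delta-(k+1)$&$(p-p_0)\Delta-(k+1)$\\
2&$y$&$2B-q_0\Delta$&$(q-q_0)\Delta$\\
3&$x$&$\Delta$&$(p-p_0)\Delta+(k+1)$\\
4&$y$&$2B+q_0\Delta$&$2B+q\Delta$\\
5&$x$&$4B+p_0\Delta-(k+1)$&$4B+p\Delta$\\
6&$y$&$2B$&$4B+q\Delta$
\end{tabular}
\end{center}
So both numbers are preserved. We need two further properties.

(1) \emph{If exactly one player changes track at the crossing, there is a sighting.} Both then leave by the same path. During phase 5, $y$ stands between coordinates $3B/2$ and $5B/2$, while $x$ runs from below $B$ to above $7B/2$. So they meet.

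(2) \emph{If both stay on their own tracks, there is a sighting iff $(p,q)=(p_0,q_0)$.} Every path between the tracks passes through a crossing, and all other crossings are more than $B>k$ away. So the players are in sight iff the absolute values of their coordinates sum to at most $k$. In phases 1, 5 and 6, the resting player is more than $B$ from the crossing. In phases 2 and 4, the coordinate of $x$ is congruent to $k+1$ modulo $2k+2$, so its absolute value exceeds $k$. In phase 3, $y$ is within $k$ of the crossing only if $q=q_0$, and $x$ comes within $k$ of it only if $p=p_0$. If both equalities hold, they meet at the crossing.

During a choice gadget, players on their own tracks are more than $B$ from every crossing, so there is no sighting.

\emph{The model.} A \emph{$y$-stage} is a choice gadget for $y$, followed by tests for all pairs $(p_0,q_0)$ except those in $\Gamma^2$ with $p_0\to q_0$. An \emph{$x$-stage} is a choice gadget for $x$, followed by tests for all pairs except those in $\Gamma^2$ with $q_0\to p_0$. The cycle consists of a $y$-stage and an $x$-stage. Initially both players hold $s$ at the start of the $y$-stage. If a stage starts with numbers in $\Gamma$, its choice produces a number of absolute value at most $2\ell$, as required.

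Call a history \emph{regular} if it follows the schedule for a whole number of stages, both players stay on their own tracks, and there is no sighting. Let $v_t$ be the number chosen in stage $t$. By (2) and induction, this gives a bijection between the regular histories with $r$ stages and the $J$-admissible words $v_0\dots v_r$. Let $h(v)$ be the history corresponding to $v$, and $\beta_t$ its $t$th stage. The second and third assertions of the lemma are immediate.

In a regular history, $x$ sees only her own route. That route determines, and is determined by, the letters at even places. It remains to show that every $g\sim_xh(v)$ is regular. In $g$ the schedule is the same, $x$ stays on her track, and there is no sighting. A first change of track by $y$ could only happen at the crossing of the current test gadget, and by (1) it would cause a sighting. So $g$ is regular. The argument for $y$ and odd places is the same. \qed

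\section{Proof of Lemma~\ref{lem:three}}\label{app:three}

Here $x$ and $y$ are cops, and a robber $z$ traces the word. The cops take turns to inspect his position.

\emph{The graph.} Let $\Gamma=\{1,\dots,\ell\}$ and $L=\ell+k+1$. Take a hub $o$ and, for each $i\in\mathbb Z_5$, a \emph{corridor} $P_i$ of length $2L+\ell$ from $o$ to an end $e_i$. Let $(c,i)$ be the vertex $L+c$ steps along $P_i$, and call $\{(c,i):c\in\Gamma\}$ \emph{layer} $i$. Whenever $c\to d$, join $(c,i)$ to $(d,i+1)$ by a \emph{tunnel} of length $L$. Attach to each $(c,0)$ a \emph{tail} of length $L$, ending in a vertex $c^*$. Tunnels and tails use new vertices. All edges are undirected, and every vertex has a loop.

Each passage between layers has length at least $L$, and each passage from $o$ to a layer has length at least $L+1$. Since $L>\ell$ and $L>k$, we obtain the following.
\begin{itemize}
\item[(1)] The corridor $P_i$ is the unique shortest path from $o$ to $e_i$. It is therefore the only walk of $2L+\ell$ steps between them.
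\item[(2)] A walk of $2L$ steps from layer $i-1$ to layer $i+1$ consists of two tunnels meeting in layer $i$. A walk of $2L$ steps from layer $4$ to some $c^*$ is a tunnel followed by a tail. A walk of $L$ steps from layer $0$ to layer $1$ is a tunnel, and one from layer $0$ to some $c^*$ is a tail.
\item[(3)] All layers, tunnels and tails are apart from $o$ and from every $e_i$. Layer $i+1$ and every $c^*$ are apart from all of $P_i$.
\end{itemize}
The vertices apart from every $c^*$ induce a connected subgraph containing $o$. Fix a walk $Q$ from $o$ that visits exactly these vertices. Every vertex other than the $c^*$ is in sight of some vertex of $Q$.

\emph{The histories.} Initially both cops are at $o$ and $z$ is at $(s,0)$. In $h(v)$, the robber first takes the tunnel to $(v_1,1)$. Then come stages $t=1,\dots,r$, with layers and corridors indexed modulo $5$. The \emph{inspector} is $x$ for even $t$ and $y$ for odd $t$. Stage $t$ runs as follows.
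\begin{itemize}
\item[(i)] The inspector walks along $P_t$ from $o$ to $e_t$.
\item[(ii)] The robber takes the tunnel to $(v_{t+1},t+1)$, or the tail to $v_r^*$ if $t=r$.
\item[(iii)] The other cop walks along $P_t$ to $e_t$.
\item[(iv)] The inspector, and then the other cop, walks back along $P_t$ to $o$.
\end{itemize}
Finally the cops patrol $Q$ together, with $y$ repeating each step of $x$ immediately after it. Condition (b) of Definition~\ref{def:real} is clear. For (c), let $\beta_t$ end with part (i) of stage $t$.

\emph{Condition \textup{(a)}.} The routes of the cops depend only on $r$. By (3), a cop sees $z$ only during her own inspections. What she sees in inspection $t$ determines, and is determined by, $v_t$. So $h(v)\sim_xh(v')$ iff the words agree at even places, and likewise for $y$ and odd places.

It remains to show that a history $g$ which a cop $u$ cannot distinguish from $h(v)$ has the form $h(v')$. In $g$, the cop $u$ takes the same route, and she meets the other cop at the same times and places. These meetings occur at $o$ between stages, at $e_t$ after part (iii), and after each pair of steps of the patrol. By (1), the other cop also takes the same route as in $h(v)$.

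The robber has no turn during the patrol, and $u$ does not see him in it, so he ends at some $c^*$. He starts at $(s,0)$, and he is at $(v_t,t)$ in each stage $t$ inspected by $u$. Between two consecutive ones of these positions he has exactly $2L$ steps. The exceptions are the first interval for $y$ and the last for $x$, which have $L$ steps. By (2), his route consists of tunnels through successive layers, followed by a tail. It therefore traces an $H$-word $v'$, and $g=h(v')$. \qed

\end{document}
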